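\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\As}[1]{$\mathbf{A_{#1}}$}
\newcommand{\Is}{$\mathbf{I_s}$}
\newcommand{\est}{\hat\theta_{n,N,\gamma}}
\newcommand{\ul}[1]{\underline{#1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
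\newtheorem{remark}[theorem]{Remark}

\title{\Large\textbf{Sharp rates for the simulation-based estimation of several parameters in Stochastic Differential Equations with additive fractional noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haress and Richard estimate the drift, the diffusion matrix and the Hurst parameter of an ergodic fractional SDE by matching $n$ discrete observations with $N$ steps of an Euler scheme of step $\gamma$. We determine the order of the error of this estimator. Under their identifiability assumption, and for a drift with Lipschitz gradient, it is $n^{-\eta}+(N\gamma)^{-\eta}+\gamma$, where $\eta=\min(\frac12,1-H_0)$ and $H_0$ is the true Hurst parameter. We also obtain the limit law, with an explicit bias, and show on a fractional Ornstein-Uhlenbeck model that none of the three terms can be improved, whatever $H_0$. In particular, $n^{3/2}$ Euler steps always suffice. The main ingredient is that the invariant measure of the Euler scheme converges with weak order one for every Hurst parameter. This is proved by coupling the solution with its time changes.
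\end{abstract}

\section{Introduction}

Let $Y$ be the solution in $\R^d$ of
\begin{equation}\label{eq:sde0}
Y_t=Y_0+\int_0^t b_{\xi_0}(Y_s)\,ds+\sigma_0B_t,
\end{equation}
where the drift is contractive and $B$ is a fractional Brownian motion (fBm) of Hurst parameter $H_0\in(0,1)$. The process is recorded at the multiples of a fixed step $h>0$, and one wants to recover $\theta_0=(\xi_0,\sigma_0,H_0)$ within a compact set $\Theta=\Xi\times\Sigma\times\cH$.

For the fractional Ornstein-Uhlenbeck (OU) process the covariances are explicit, and moment estimators were studied by Barboza and Viens \cite{BV} and by Haress and Hu \cite{HH}. For a nonlinear drift the stationary law has to be simulated. Panloup, Tindel and Varvenne \cite{PTV} estimated $\xi_0$ by comparing the occupation measure of the data with that of an Euler scheme. Haress and Richard \cite{HR} extended this method to the whole of $\theta_0$. They complete $Y$ with some of its increments into a process $X$, do the same with an Euler scheme of step $\gamma$ to get $X^{\theta,\gamma}$, and take
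\begin{equation}\label{eq:est}
\est\in\argmin_{\theta\in\Theta}\ d_{CF,p}\Big(\frac1n\sum_{j=0}^{n-1}\delta_{X_{jh}},\ \frac1N\sum_{j=0}^{N-1}\delta_{X^{\theta,\gamma}_{j\gamma}}\Big),
\end{equation}
where $d_{CF,p}$ is a weighted $L^2$ distance between characteristic functions. Put
\[
\eta(H)=\min(\tfrac12,1-H),\qquad \lambda=\eta(\max\cH).
\]
Under a strong identifiability assumption with exponent $2$, their main bound \cite[Theorem 2.8]{HR} is, for every $\epsilon>0$,
\begin{equation}\label{eq:old}
\big(\EE|\est-\theta_0|^2\big)^{1/2}\le C\Big(n^{-\lambda}+(N\gamma)^{-\frac{\lambda}{1+d}+\epsilon}+\gamma^{\min\cH-\epsilon}\Big).
\end{equation}
We know of no better bound for this estimator. It calls for very long simulations. If $d=1$ and $\cH=[0.1,0.5]$, it guarantees the accuracy $n^{-1/2}$ only when $N$ exceeds $n^7$. The recent survey \cite{ABP} indeed names computational efficiency as the remaining difficulty with the method. It is suggested in \cite[Remark 2.9]{HR}, on the basis of the strong error of the scheme, that the power of $\gamma$ cannot be improved.

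In this paper we show that, when the drift has a Lipschitz gradient,
\begin{equation}\label{eq:new}
\big(\EE|\est-\theta_0|^k\big)^{1/k}\le C_k\Big(n^{-\eta(H_0)}+(N\gamma)^{-\eta(H_0)}+\gamma\Big)\qquad\text{for every }k\ge1 .
\end{equation}
The dimension, the extreme points of $\cH$ and the loss $\epsilon$ have disappeared from the exponents, and the discretisation term no longer depends on the roughness of the noise. With $\gamma=n^{-1/2}$ and $N\approx n^{3/2}$, the simulation error is at most of the order of the statistical error, in every dimension and for every $H_0$. If the drift is only $\mathcal C^1$, then \eqref{eq:new} holds with $\gamma^{H_0\vee\frac12}$ in place of $\gamma$, which still improves \eqref{eq:old}. We then prove that the error is asymptotically the sum of two independent Gaussian terms and an explicit bias, of the three sizes that appear in \eqref{eq:new}. For each $H_0$, all three are non-zero in a fractional OU model, so \eqref{eq:new} is sharp.

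The last term of \eqref{eq:new} comes from a weak error expansion for the stationary regime of the scheme. For $H=\frac12$ such expansions go back to Talay and Tubaro \cite{TT}, who use the Kolmogorov equation. For fractional noise, the convergence of the stationary scheme is due to Cohen and Panloup \cite{CP}, and the order used in \cite{PTV,HR} is $H$. On a bounded time interval, Butkovsky, Dareiotis and Gerencs\'er \cite{BDG} obtained every strong order below $(H+\frac12)\wedge1$ for bounded $\mathcal C^1$ drifts; see also \cite{Weak} for weak rates with bounded drifts. As in \cite{BDG}, we reduce the problem to quadrature errors. Our way of estimating them is different. White noise is classically invariant under the maps $f\mapsto\sqrt{\varphi'}\,f\circ\varphi$. We use this to couple the time-changed solution $Y\circ\varphi$ with a copy of $Y$, at a distance which is \emph{linear} in $\varphi'-1$. Expectations are then absolutely continuous functions of the times involved, although the paths are rough, and this property replaces the Kolmogorov equation.

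The statistical part combines known tools. These are Gaussian concentration, used for such equations by Varvenne \cite{Var}, the peeling argument for $M$-estimators \cite{VW}, the linearisation of simulated contrasts of Pakes and Pollard \cite{PP}, and the second order Poincar\'e inequality \cite{Cha,NPR}.

\paragraph{Organisation of the paper.} Section \ref{sec:proc} contains the assumptions and all the results. The convergence of the invariant measure of the scheme is proved in Section \ref{sec:weak}. The rate and the limit law of the estimator are proved in Section \ref{sec:stat}, and fractional OU processes are treated in Section \ref{sec:OU}. Appendices \ref{app:noise} and \ref{app:stab} collect elementary estimates on the noise and on the equation.

\section{The procedure}\label{sec:proc}

\subsection{Notation and assumptions}

\paragraph{Notations.} The norm of $L^k(\Omega)$ is $\|\cdot\|_k$, and $\mathcal W_2$ is the quadratic Wasserstein distance. For a $\mathcal C^1$ function we set $[f]=\sup|\nabla f|+\Lip(\nabla f)$. Constants $C$ may depend on the order of the moments under consideration, but not on $\theta$, $\gamma$, $n$, $N$ or time. As in \cite{HR}, all Hurst parameters are realised on one two-sided Brownian motion $W$:
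\[
B^H_t=\frac1{\Gamma(H+\frac12)}\int_\R\Big((t-s)_+^{H-\frac12}-(-s)_+^{H-\frac12}\Big)dW_s .
\]
We write $v_H$ for the variance of a coordinate of $B^H_1$. The solution of \eqref{eq:sde0} with parameter $\theta=(\xi,\sigma,H)$ and a fixed deterministic initial condition is $Y^\theta$.

Fix an integer $q\ge0$, let $D=d(q+1)$, and let $\cL:(\R^d)^{q+1}\to\R^D$ be a linear map whose first block is $y_0$. The usual choice is $\cL(y)=(y_0,y_1-y_0,\dots,y_q-y_0)$. The augmented process is
\[
X^\theta_t=\cL(Y^\theta_t,Y^\theta_{t+h},\dots,Y^\theta_{t+qh}),\qquad X=X^{\theta_0}.
\]
Let $g_p(\chi)=c_p(1+|\chi|^2)^{-p}$ be normalised to a probability density on $\R^D$. We regard $\sH=L^2(g_p;\mathbb C)$ as a real Hilbert space, with norm $|\cdot|_\sH$. Then $d_{CF,p}$ is the distance in $\sH$ between characteristic functions. The weight $g_p$ has a second moment if $p>1+D/2$, and a fourth moment if $p>2+D/2$.

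\paragraph{Assumptions.}
\begin{itemize}
\item[\As0.] The sets $\Xi\subset\R^m$, $\Sigma\subset GL_d(\R)$ and $\cH\subset(0,1)$ are compact.
\item[\As1.] Each $b_\xi$ is $\mathcal C^1$, and there are $\beta,K,c>0$ and $r\ge0$ such that, for all $x,y\in\R^d$ and $\xi,\xi'\in\Xi$,
\begin{gather*}
\langle b_\xi(x)-b_\xi(y),x-y\rangle\le-\beta|x-y|^2,\qquad |b_\xi(x)-b_\xi(y)|\le K|x-y|,\\
|b_\xi(x)-b_{\xi'}(x)|\le c(1+|x|^r)|\xi-\xi'| .
\end{gather*}
\item[\As2.] $\sup_{\xi\in\Xi}\Lip(\nabla b_\xi)<\infty$.
\end{itemize}
The next assumption serves only for the limit law.
\begin{itemize}
\item[\As3.] The point $\theta_0$ is interior to $\Theta$ relative to the affine space $\theta_0+\mathsf E$ spanned by $\Theta$. For $\xi,\xi'$ near $\xi_0$, the derivative $Db$ of $b$ in $(\xi,x)$ exists and satisfies
\[
|Db_\xi(x)-Db_{\xi'}(x')|\le c(1+|x|+|x'|)^r(|\xi-\xi'|+|x-x'|).
\]
\end{itemize}
Working relative to $\mathsf E$ allows some parameters to be known, or $\sigma$ to be symmetric. Finally, let $\mu_\theta$ be the stationary law of $X^\theta$ and $\phi_\theta\in\sH$ its characteristic function. The strong identifiability assumption of \cite{HR} is the following.
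\begin{itemize}
\item[\Is.] There are $c_1>0$ and $\alpha\ge2$ such that $|\phi_\theta-\phi_{\theta_0}|_\sH^\alpha\ge c_1|\theta-\theta_0|^2$ for all $\theta\in\Theta$.
\end{itemize}

\begin{remark}
Assumptions \As0 and \As1 are those of \cite{HR}, without the restriction $r\le1$ of \cite[Theorem 2.8]{HR}. The factor $|\xi-\xi'|$ is not printed in \cite[(2.5)]{HR}, but it comes from \cite{PTV} and is used in \cite[Lemma 3.2]{HR}. The drift is said there to be $\mathcal C^{1,1}(\R^d\times\Xi)$. We take this to mean one continuous derivative in each variable, and therefore count \As2 as an additional assumption.
\end{remark}

\subsection{Approximation of the invariant measure}

Let $\gamma_0=\min(\beta/K^2,h/2,1)$. For $\gamma\in(0,\gamma_0]$ put $t_j=j\gamma$ and $\ul t=\gamma\lfloor t/\gamma\rfloor$. The Euler scheme starts from a fixed point $y_0$ and is given by
\[
Y^{\theta,\gamma}_{t_{j+1}}=Y^{\theta,\gamma}_{t_j}+\gamma b_\xi(Y^{\theta,\gamma}_{t_j})+\sigma(B^H_{t_{j+1}}-B^H_{t_j}),\qquad Y^{\theta,\gamma}_t=Y^{\theta,\gamma}_{\ul t}.
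\]
It is augmented into $X^{\theta,\gamma}$ as above. In \eqref{eq:est}, all the schemes are built on one simulated Brownian motion, independent of the data, and $\est$ is any measurable minimiser. When only laws are compared, we are free to drive the equation and the scheme by the same noise.

The value $\gamma=0$ will stand for the equation itself, with $\ul t=t$. A \emph{grid time} is a $t$ such that $\ul t=t$. Let $U=U^H$ be the stationary solution of $dU=-U\,dt+dB^H$, and let $w=\sigma U$. At grid times, the substitution $Y=w+\zeta$ turns both the equation and the scheme into
\begin{equation}\label{eq:zeta}
\zeta'_t=b_\xi(\zeta_{\ul t}+w_{\ul t})+w_t .
\end{equation}
For each continuous path $w$ of polynomial growth, \eqref{eq:zeta} has exactly one solution of polynomial growth on $\R$ (Lemma \ref{lem:stab}). We set $\Phi^\gamma(w)=w+\zeta$. The stationary processes are $\bar Y^\theta=\Phi^0(\sigma U)$ and $\bar Y^{\theta,\gamma}_t=\Phi^\gamma(\sigma U)_{\ul t}$. Their augmented versions $\bar X^\theta$ and $\bar X^{\theta,\gamma}$ have laws $\mu_\theta$ and $\mu^\gamma_\theta$ at time $0$.

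For $s\le t$, let $J_{t,s}$ solve $\partial_tJ_{t,s}=\nabla b_\xi(\bar Y^\theta_t)J_{t,s}$ with $J_{s,s}=\Id$. Then
\begin{equation}\label{eq:J}
|J_{t,s}|\le e^{-\beta(t-s)},\qquad\partial_sJ_{t,s}=-J_{t,s}\nabla b_\xi(\bar Y^\theta_s).
\end{equation}
Define
\[
\Lambda_t=b_\xi(\bar Y^\theta_t)+\int_{-\infty}^tJ_{t,s}\nabla b_\xi(\bar Y^\theta_s)\,b_\xi(\bar Y^\theta_s)\,ds,\qquad
\cB_\theta(f)=\frac12\EE\big[\nabla f(\bar X^\theta_0)\,\cL(\Lambda_0,\Lambda_h,\dots,\Lambda_{qh})\big].
\]

\begin{theorem}\label{thm:weak}
Assume \As0 and \As1. Let $\theta\in\Theta$ and $\gamma\in(0,\gamma_0]$.
\begin{itemize}
\item[(i)] $\mathcal W_2(\mu^\gamma_\theta,\mu_\theta)\le C\gamma^{H\vee\frac12}$.
\item[(ii)] Under \As2, $|\mu^\gamma_\theta(f)-\mu_\theta(f)|\le C[f]\,\gamma$ for every $f$ with $[f]<\infty$.
\item[(iii)] Under \As2, for fixed $\theta$ and such an $f$, as $\gamma\to0$ with $h/\gamma\in\N$,
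\[
\mu^\gamma_\theta(f)=\mu_\theta(f)-\gamma\cB_\theta(f)+o(\gamma).
\]
\end{itemize}
\end{theorem}

\subsection{Main results}

Throughout, $T=N\gamma$ is the length of the simulation and $\eta_0=\eta(H_0)$.

\begin{theorem}\label{thm:rate}
Assume \As0, \As1 and \Is, with $p>1+D/2$. Let $\varrho(H)=1$ if moreover \As2 holds and $p>2+D/2$, and let $\varrho(H)=H\vee\frac12$ otherwise. For $n,N\ge1$ and $\gamma\in(0,\gamma_0]$ with $T\ge1$, set
\[
\varepsilon=n^{-\eta_0}+T^{-\eta_0}+\gamma^{\varrho(H_0)} .
\]
Then $\|\est-\theta_0\|_k\le C_k\,\varepsilon$ for every $k\ge1$, and $\EE|\est-\theta_0|^2\le C\varepsilon^\alpha$.
\end{theorem}

\begin{remark}\label{rem:p}
By Lemma \ref{lem:stab}(iii), $|\phi_\theta(\chi)-\phi_{\theta_0}(\chi)|\le C|\chi||\theta-\theta_0|$. This has two consequences when $p>1+D/2$. First, \Is{} can hold with $\alpha>2$ only if $\theta_0$ is isolated in $\Theta$, so $\alpha=2$ is the relevant case. Second, if \Is{} holds with $\alpha=2$, it remains true when the integral over $\chi$ is restricted to a large ball, and hence for every larger $p$. The condition $p>2+D/2$ is thus a choice of weight and puts no constraint on the model.
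\end{remark}

Under the assumptions of the next theorem, we shall see that $\theta\mapsto\phi_\theta$ has a derivative $\dot\phi:\mathsf E\to\sH$ at $\theta_0$. It is injective by \Is. The influence function of the estimator is
\[
\psi(x)=(\dot\phi^*\dot\phi)^{-1}\dot\phi^*\big(e^{i\langle\cdot,x\rangle}\big)\in\mathsf E,\qquad x\in\R^D,
\]
and $[\psi]<\infty$ because $g_p$ has a fourth moment. Let $\mathsf c_0(t)=\Cov(\psi(\bar X^{\theta_0}_t),\psi(\bar X^{\theta_0}_0))$. Let $\mathsf S$ be the derivative at $z=0$ of the stationary mean of $\psi$ when the drift is changed to $b_{\xi_0}+\sigma_0z$, $z\in\R^d$. Put
\begin{equation}\label{eq:V}
\begin{cases}
V=\sum_{j\in\Z}\mathsf c_0(jh),\quad V'=\int_\R\mathsf c_0(t)\,dt&\text{if }H_0\le\frac12,\\[2pt]
V=h^{2H_0-2}V',\quad V'=v_{H_0}\mathsf S\mathsf S^{\top}&\text{if }H_0>\frac12 .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:clt}
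Assume \As0--\As3 and \Is, with $p>2+D/2$. Let $n\to\infty$, $T\to\infty$ and $\gamma\to0$ with $h/\gamma\in\N$, at arbitrary relative speeds. Then
\[
\est-\theta_0=n^{-\eta_0}G_n-T^{-\eta_0}G'_{N,\gamma}+\gamma\,\cB_{\theta_0}(\psi)+o(\varepsilon)\quad\text{in }L^2(\Omega),
\]
where $G_n$ and $G'_{N,\gamma}$ are independent, centred, and converge in law to $\mathcal N(0,V)$ and $\mathcal N(0,V')$. Moreover,
\[
\EE|\est-\theta_0|^2=n^{-2\eta_0}\tr V+T^{-2\eta_0}\tr V'+\gamma^2|\cB_{\theta_0}(\psi)|^2+o(\varepsilon^2).
\]
\end{theorem}

The same proofs, with the terms in $T$ and $\gamma$ deleted, apply to the estimator $\hat\theta_n$ of \cite[Theorem 2.7]{HR}, which uses the exact law $\mu_\theta$.

\subsection{Application to fractional Ornstein-Uhlenbeck models}

The first example shows that \eqref{eq:new} is sharp.

\begin{prop}\label{prop:sharp}
Let $d=1$, $b_\xi(y)=\xi-y$ and $\cH=\{H_0\}$. Let $\Xi\subset\R$ and $\Sigma\subset(0,\infty)$ be compact intervals containing $\xi_0$ and $\sigma_0$ in their interiors. For any $H_0$, $h$, $q$, $\cL$ and $p>2+D/2$, Theorem \ref{thm:clt} applies, and $V$, $V'$ and $\cB_{\theta_0}(\psi)$ are all non-zero. Hence, in the regime of that theorem,
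\[
\EE|\est-\theta_0|^2\asymp n^{-2\eta_0}+(N\gamma)^{-2\eta_0}+\gamma^2 .
\]
\end{prop}

Sharpness refers here to the estimator \eqref{eq:est}; it is not a minimax statement. Nor do we claim that the exponent $H_0\vee\frac12$ is optimal when \As2 fails.

In \cite{HR}, \Is{} is checked when a single parameter is unknown. The second example shows that our theorems apply to the joint estimation of all three. It is close in spirit to the small-step analysis in \cite{BV}.

\begin{prop}\label{prop:three}
Let $d=1$, $b_\xi(y)=-\xi y$, $q\ge2$ and $\cL(y)=(y_0,y_1-y_0,\dots,y_q-y_0)$. Let $\Theta$ be a compact box in $(0,\infty)^2\times(0,1)$. There is $h_0>0$ such that, for $h<h_0$, \Is{} holds with $\alpha=2$ at every $\theta_0\in\Theta$.
\end{prop}

\section{Rate of convergence of the invariant measure $\mu^\gamma_\theta$}\label{sec:weak}

In this section \As0 and \As1 hold. We write $b=b_\xi$, $Y=\bar Y^\theta$ and $\kappa=\min(\min\cH,\frac12)$.

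\subsection{Coupling with a time change}

\begin{lemma}\label{lem:couple}
Let $\varphi:\R\to\R$ be such that $\varphi(t)-t$ is Lipschitz with constant $a\le\frac12$ and vanishes outside an interval $I$ of length $\ell$. There is a pair $(\tilde Y,\tilde J)$ with the law of $(Y,J)$ such that, for all $k\ge1$ and $t\in\R$,
\[
\|Y_{\varphi(t)}-\tilde Y_t\|_k\le Ca(\ell\wedge1)^\kappa .
\]
Under \As2, we also have $\|J_{\varphi(t),\varphi(s)}-\tilde J_{t,s}\|_k\le Ca(\ell\wedge1)^\kappa e^{-\beta(t-s)/4}$ for $s\le t$.
\end{lemma}

\begin{proof}
The map $f\mapsto\sqrt{\varphi'}\,f\circ\varphi$ is unitary on $L^2(\R)$. So there is a Brownian motion $\tilde W$ with $\int f\,dW=\int\sqrt{\varphi'}\,f\circ\varphi\,d\tilde W$ for all $f$. Let $\tilde U,\tilde w,\tilde\zeta,\tilde Y,\tilde J$ be built from $\tilde W$. With the kernel $\sk$ of Lemma \ref{lem:noise},
\[
U_{\varphi(t)}-\tilde U_t=\int_{-\infty}^t\Big(\sqrt{\varphi'(s)}\,\sk(\varphi(t)-\varphi(s))-\sk(t-s)\Big)d\tilde W_s .
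\]
Put $u=t-s$. Since $|\varphi(t)-\varphi(s)-u|\le a(u\wedge\ell)\le u/2$, Lemma \ref{lem:noise}(i) bounds the integrand by
\[
Ca\,\bar\sk(u)\big(\min(1,\ell/u)+\mathbf 1_I(s)\big),\qquad \bar\sk(u)=\frac{u^{H-1/2}}{1+u}.
\]
Its $L^2$ norm is at most $Ca$, because $\bar\sk\in L^2$. Moreover $\bar\sk(u)^2\le u^{2\kappa-1}$, which is non-increasing, so the squared norm is also at most
\[
Ca^2\Big(\int_0^\ell u^{2\kappa-1}du+\ell^2\int_\ell^\infty u^{2\kappa-3}du\Big)\le Ca^2\ell^{2\kappa}.
\]
By Gaussianity, $\|U_{\varphi(t)}-\tilde U_t\|_k\le Ca(\ell\wedge1)^\kappa$.

By \eqref{eq:zeta}, $x_t=\zeta_{\varphi(t)}-\tilde\zeta_t$ solves the linear equation \eqref{eq:lin} with $\gamma=0$ and
\[
|e_t|\le(K+1)|w_{\varphi(t)}-\tilde w_t|+a\mathbf 1_I(t)\,|b(Y_{\varphi(t)})+w_{\varphi(t)}| .
\]
The first claim follows from \eqref{eq:gron}. Likewise, $x_t=J_{\varphi(t),\varphi(s)}-\tilde J_{t,s}$ vanishes at $t=s$ and solves \eqref{eq:lin} with
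\[
A_t=\nabla b(\tilde Y_t),\qquad e_t=\big(\varphi'(t)\nabla b(Y_{\varphi(t)})-\nabla b(\tilde Y_t)\big)J_{\varphi(t),\varphi(s)} .
\]
Since $|J_{\varphi(t),\varphi(s)}|\le e^{-\beta(t-s)/2}$, \As2 and the first claim give $\|x_t\|_k\le Ca(\ell\wedge1)^\kappa(1+t-s)e^{-\beta(t-s)/2}$.
\end{proof}

We shall mostly use the maps
\begin{equation}\label{eq:tent}
\varphi(t)=t+\delta\big(1-|t-s|/\ell\big)_+,\qquad|\delta|\le\ell/2 .
\end{equation}
Such a map sends $s$ to $s+\delta$ and fixes all points at distance at least $\ell$ from $s$. In the bounds of the lemma, the factor $a(\ell\wedge1)^\kappa$ is then replaced by $C|\delta|\ell^{\kappa-1}$.

\subsection{Quadrature errors}

For a Lipschitz function $g$ with values in a Euclidean space, and integers $i<l$, set
\[
\rho_j(g)=\int_{t_j}^{t_{j+1}}\big(g(Y_{t_j})-g(Y_s)\big)ds,\qquad Q_{i,l}(g)=\sum_{j=i}^{l-1}\rho_j(g).
\]

\begin{lemma}\label{lem:quad}
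There are numbers $\omega_\gamma\le C\Lip(g)$, which tend to $0$ with $\gamma$ for fixed $\theta$ and $g$, such that
\[
\|Q_{i,l}(g)\|_2\le\omega_\gamma\,\gamma^{1/2}(t_l-t_i)^{\frac{1+\kappa}2}\qquad\text{whenever }t_l-t_i\le1 .
\]
\end{lemma}

\begin{proof}
Assume $\Lip(g)=1$. Let $\mathsf d(s)=\|g(Y_s)-g(Y_0)\|_2$ and
\[
c(s)=\EE\langle g(Y_s),g(Y_0)\rangle=c(0)-\tfrac12\mathsf d(s)^2 .
\]
The function $c$ is even and continuous. For $0<s\le3$ we have $\mathsf d(s)\le Cs^\kappa$. Lemma \ref{lem:couple}, applied to \eqref{eq:tent} with $\ell=s$, gives $|\mathsf d(s+\delta)-\mathsf d(s)|\le C|\delta|s^{\kappa-1}$. So $c$ is absolutely continuous on $[-3,3]$, with $|c'(s)|\le C|s|^{2\kappa-1}$. By stationarity, for $|t_j|\le1$,
\begin{align*}
\EE\langle\rho_j,\rho_0\rangle&=\int_0^\gamma\!\!\int_0^\gamma\big(c(t_j)-c(t_j+u)-c(t_j-v)+c(t_j+u-v)\big)\,du\,dv\\
&=\int_0^\gamma\!\!\int_0^\gamma\!\!\int_{t_j}^{t_j+u}\big(c'(s-v)-c'(s)\big)\,ds\,du\,dv .
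\end{align*}
With $t=t_l-t_i\in[\gamma,1]$, this gives
\[
\|Q_{i,l}\|_2^2\le(l-i)\sum_{|j|<l-i}|\EE\langle\rho_j,\rho_0\rangle|\le\gamma\,t\,m(t),\qquad m(t)=\sup_{0\le v\le\gamma}\int_{-t}^t|c'(s-v)-c'(s)|\,ds .
\]
We have $m(t)\le Ct^{2\kappa}$ and $m(t)\le m(1)$, hence $m(t)\le Cm(1)^{1/2}t^\kappa$. By continuity of translations in $L^1$, $m(1)\to0$ as $\gamma\to0$. Take $\omega_\gamma=Cm(1)^{1/4}$.
\end{proof}

Random weights will be handled by summation by parts. Let $(P_j)_{j\le l}$ be random matrices with $|P_j|+\gamma^{-1}|P_j-P_{j-1}|\le Ce^{-\beta(t_l-t_j)/2}$, and let $(x_j)$ be bounded in $L^k$. From the identity $\sum_{j<l}P_{j+1}x_j=\sum_{i<l}(P_{i+1}-P_i)\sum_{j=i}^{l-1}x_j$ we get
\begin{equation}\label{eq:abel}
\Big\|\sum_{j<l}P_{j+1}x_j\Big\|_k\le C\sup_{i<l}\ \frac1{1+t_l-t_i}\Big\|\sum_{j=i}^{l-1}x_j\Big\|_k\le C\sup_{0<t_{i'}-t_i\le1}\Big\|\sum_{j=i}^{i'-1}x_j\Big\|_k .
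\end{equation}

\subsection{Proof of Theorem \ref{thm:weak}(i)}

The error $\cE_j=\bar Y^{\theta,\gamma}_{t_j}-Y_{t_j}$ is bounded in every $L^k$ and satisfies
\begin{equation}\label{eq:err}
\cE_{j+1}=(\Id+\gamma A_j)\cE_j+\rho_j(b),\qquad A_j=\int_0^1\nabla b(Y_{t_j}+z\cE_j)\,dz .
\end{equation}
As $|\Id+\gamma A_j|\le e^{-\beta\gamma/2}$, we have $\cE_l=\sum_{j<l}P_{j+1}\rho_j(b)$, where $P_l=\Id$ and $P_j=P_{j+1}(\Id+\gamma A_j)$. These weights are admissible in \eqref{eq:abel}. Using either Lemma \ref{lem:quad} or the direct bound $\|\rho_j(b)\|_2\le C\gamma^{1+H}$, we obtain
\begin{equation}\label{eq:strong}
\|\cE_l\|_2\le C\min\big(\omega_\gamma\gamma^{1/2},\gamma^H\big).
\end{equation}

The vector $\bar X^{\theta,\gamma}_0$ is formed from the scheme at the times $\tau_i=\ul{ih}$, $0\le i\le q$. Write $Y_\tau=(Y_{\tau_0},\dots,Y_{\tau_q})$. Let $\varphi$ be the identity outside $[0,(q+1)h]$, affine between consecutive multiples of $h$, and such that $\varphi(ih)=\tau_i$ for $0\le i\le q$. Lemma \ref{lem:couple} applies with $a=\gamma/h$ and yields
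\begin{equation}\label{eq:lag}
\mathcal W_2\big(\mathrm{Law}(\cL Y_\tau),\mu_\theta\big)\le C\gamma .
\end{equation}
The left-hand side is zero if $h/\gamma\in\N$. Together with \eqref{eq:strong}, this proves (i). \qed

\subsection{Proof of Theorem \ref{thm:weak}(ii) and (iii)}

Assume that $f$ is scalar with $[f]=1$, and let $F=f\circ\cL$. Let $\omega_\gamma$ be the larger of the numbers given by Lemma \ref{lem:quad} for $g=b$ and $g=\nabla b$.

\paragraph{Linearisation of the error.} The equation for $J$ gives
\[
\Id+\gamma\nabla b(Y_{t_j})=J_{t_{j+1},t_j}+\rho_j(\nabla b)+O(\gamma^2),
\]
with a deterministic bound on the remainder. By \As2, \eqref{eq:err} becomes
\[
\cE_{j+1}=J_{t_{j+1},t_j}\cE_j+\rho_j(b)+\rho_j(\nabla b)\cE_j+e_j,\qquad|e_j|\le C\big(\gamma|\cE_j|^2+\gamma^2|\cE_j|\big).
\]
Therefore
\begin{equation}\label{eq:duh}
\cE_l=\sum_{j<l}J_{t_l,t_{j+1}}\big(\rho_j(b)+\rho_j(\nabla b)\cE_j+e_j\big).
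\end{equation}
By \eqref{eq:strong}, the terms $e_j$ contribute at most $C(\omega_\gamma^2\gamma+\gamma^{3/2})$ in $L^1$.

\paragraph{Bound on the mixed sum.} We claim that
\begin{equation}\label{eq:young}
\Big\|\sum_{j=i}^{i'-1}\rho_j(\nabla b)\cE_j\Big\|_1\le C\omega_\gamma^2\gamma\qquad\text{if }0<t_{i'}-t_i\le1 .
\end{equation}
We use Young's point-removal argument \cite{You}. For integers $i\le u<v\le i'$, \eqref{eq:err}, \eqref{eq:strong} and Lemma \ref{lem:quad} give
\[
\|\cE_v-\cE_u\|_2\le\|Q_{u,v}(b)\|_2+K(t_v-t_u)\|\cE_0\|_2\le C\omega_\gamma\gamma^{1/2}(t_v-t_u)^{\frac{1+\kappa}2}.
\]
To a partition of $[i,i']$ by integer points, attach the sum of the terms $Q_{u,v}(\nabla b)\cE_u$ over its intervals $[u,v]$. The finest partition gives the sum in \eqref{eq:young}. A partition with $M\ge2$ intervals has three consecutive points $u<v<v'$ with $t_{v'}-t_u\le2/(M-1)$. Deleting $v$ changes the sum by $Q_{v,v'}(\nabla b)(\cE_v-\cE_u)$. By the Cauchy-Schwarz inequality, this has $L^1$ norm at most $C\omega_\gamma^2\gamma(M-1)^{-1-\kappa}$, which is summable in $M$. The coarsest partition gives $Q_{i,i'}(\nabla b)\cE_i$, whose $L^1$ norm is at most $C\omega_\gamma^2\gamma$. This proves \eqref{eq:young}.

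By \eqref{eq:J}, we may apply \eqref{eq:abel} with $P_j=J_{t_l,t_j}$ to the middle term of \eqref{eq:duh}. Taylor's formula for $F$ and \eqref{eq:strong} then give
\begin{equation}\label{eq:reduc}
\mu^\gamma_\theta(f)-\EE F(Y_\tau)=\sum_{i=0}^q\mathcal I_i+O\big(\omega_\gamma^2\gamma+\gamma^{3/2}\big),\qquad
\mathcal I_i=\sum_{j:\,t_j<\tau_i}\EE\big[\partial_iF(Y_\tau)J_{\tau_i,t_{j+1}}\rho_j(b)\big],
\end{equation}
where $\partial_iF$ is the derivative in the block $y_i$.

\paragraph{The leading term.} Fix $i$ and define, for $s\le\tau_i$,
\[
\Psi(s)=\EE\big[\partial_iF(Y_\tau)J_{\tau_i,s}b(Y_s)\big],\qquad\Upsilon(s)=\EE\big[\partial_iF(Y_\tau)J_{\tau_i,s}\nabla b(Y_s)b(Y_s)\big].
\]
Both functions are $O(e^{-\beta(\tau_i-s)})$, and so are their $\kappa$-H\"older constants on $[s-1,s]$. Let $s<\tau_i$ differ from $\tau_0,\dots,\tau_q$, and put $\ell(s)=1\wedge\min_j|s-\tau_j|$. The map \eqref{eq:tent} with $\ell=\ell(s)$ fixes every $\tau_j$. Hence
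\[
\Psi(s+\delta)-\Psi(s)=\EE\big[\partial_iF(Y_{\varphi(\tau)})J_{\varphi(\tau_i),\varphi(s)}b(Y_{\varphi(s)})-\partial_iF(\tilde Y_\tau)\tilde J_{\tau_i,s}b(\tilde Y_s)\big].
\]
Compare the three factors one at a time with Lemma \ref{lem:couple}. This shows that $\Psi$ is locally Lipschitz away from the $\tau_j$, with
\[
|\Psi'(s)|\le C\ell(s)^{\kappa-1}e^{-\beta(\tau_i-s)/4}.
\]
Being also continuous, $\Psi$ is absolutely continuous, and $\int_{-\infty}^{\tau_i}|\Psi'|\le C$.

Let $s=t_j<\tau_i$ and $u\in[0,\gamma]$. By \eqref{eq:J}, \As2 and the H\"older continuity of $Y$ in $L^2$,
\[
\EE\big[\partial_iF(Y_\tau)J_{\tau_i,s+\gamma}b(Y_{s+u})\big]=\Psi(s+u)-(\gamma-u)\Upsilon(s)+O\big(\gamma^{1+\kappa}e^{-\beta(\tau_i-s)}\big).
\]
Subtract this from the same identity with $u=0$, integrate in $u$ and sum over $j$. The result is
\begin{equation}\label{eq:lead}
\mathcal I_i=-\int_{-\infty}^{\tau_i}(\ul s+\gamma-s)\Psi'(s)\,ds-\frac\gamma2\int_{-\infty}^{\tau_i}\Upsilon(s)\,ds+O(\gamma^{1+\kappa}).
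\end{equation}
Thus $|\mathcal I_i|\le C\gamma$, and (ii) follows from \eqref{eq:reduc} and \eqref{eq:lag}.

If $h/\gamma\in\N$, then $\tau_i=ih$, so $\Psi$ and $\Upsilon$ do not depend on $\gamma$. The functions $s\mapsto(\ul s+\gamma-s)/\gamma$ converge to $\frac12$ weakly-$*$ in $L^\infty$. Therefore
\[
\frac{\mathcal I_i}\gamma\longrightarrow-\frac12\Big(\Psi(ih)+\int_{-\infty}^{ih}\Upsilon(s)\,ds\Big)=-\frac12\EE\big[\partial_iF(Y_\tau)\Lambda_{ih}\big].
\]
Since $\omega_\gamma\to0$, \eqref{eq:reduc} gives (iii). \qed

\section{Rate of convergence and limit law of the estimator $\est$}\label{sec:stat}

\subsection{Fluctuations of the ergodic means}

Say that a functional $F$ of $W$ is \emph{$L$-Lipschitz} if it changes by at most $L\|\mathsf h\|_{L^2}$ when $dW$ is replaced by $dW+\mathsf h\,dt$, for $\mathsf h\in L^2(\R;\R^d)$. We use the following standard facts \cite{Bog,NP}. A real $L$-Lipschitz functional has a Malliavin derivative $\mathrm DF$ of norm at most $L$, and
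\begin{equation}\label{eq:conc}
\|F-\EE F\|_k\le C_kL .
\end{equation}
If $W^*$ is an independent copy of $W$ and $W^z=zW+\sqrt{1-z^2}\,W^*$, then two such functionals satisfy
\begin{equation}\label{eq:cov}
\Cov(F,G)=\int_0^1\EE\langle\mathrm DF(W),\mathrm DG(W^z)\rangle\,dz .
\end{equation}

\begin{lemma}\label{lem:fluct}
Assume \As0 and \As1. Let either $\gamma=0$ and $\Delta=h$, or $\Delta=\gamma\in(0,\gamma_0]$. Suppose $N\Delta\ge1\wedge h$. Then
\[
F=\frac1N\sum_{j=0}^{N-1}f(\bar X^{\theta,\gamma}_{j\Delta})
\]
is $C\Lip(f)(N\Delta)^{-\eta(H)}$-Lipschitz. Under \As2, $\mathrm DF$ is $C[f](N\Delta)^{-2\eta(H)}$-Lipschitz.
\end{lemma}

\begin{proof}
For a path $u$, let $|u|_*^2=\sup_{s\in\R}\frac1N\sum_{j=0}^{N-1}|u_{s+j\Delta}|^2$. Shifting $W$ by $\mathsf h$ adds the bounded continuous path $\sk*\mathsf h$ to $U$. The Gram matrix of the functions $\sk(s+j\Delta-\cdot)$ is $(C_H((j-l)\Delta))_{j,l}$, where $C_H$ is the covariance of a coordinate of $U$. Its operator norm is at most $2\sum_{j=0}^{N-1}|C_H(j\Delta)|$. With the decreasing majorant $\bar C_H$ of Lemma \ref{lem:noise}(ii),
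\begin{equation}\label{eq:star}
|\sk*\mathsf h|_*^2\le C\Big(\frac1N+\frac1{N\Delta}\int_0^{N\Delta}\bar C_H(t)\,dt\Big)\|\mathsf h\|_{L^2}^2\le C(N\Delta)^{-2\eta(H)}\|\mathsf h\|_{L^2}^2 .
\end{equation}
Here we used $\int_0^t\bar C_H\le3+|(1+t)^{2H-1}-1|$.

Let $\sM$ be the operator of Lemma \ref{lem:stab}. As $\ul{s+j\Delta}=\ul s+j\Delta$, Minkowski's inequality gives $\frac1N\sum_j(\sM u)^2_{t+j\Delta}\le C|u|_*^2$ for every grid time $t$. Regard $F$ as a function of the path $w$. Parts (i) and (ii) of Lemma \ref{lem:stab} and the Cauchy-Schwarz inequality in $j$ yield
\[
|F(w+u)-F(w)|\le C\Lip(f)|u|_*,\qquad|F'(w+\tilde u)u-F'(w)u|\le C[f]\,|u|_*|\tilde u|_* .
\]
It remains to apply \eqref{eq:star}.
\end{proof}

Introduce the following random elements of $\sH$:
\[
Z_n=\frac1n\sum_{j=0}^{n-1}e^{i\langle\cdot,X_{jh}\rangle}-\phi_{\theta_0},\qquad R(\theta)=\frac1N\sum_{j=0}^{N-1}e^{i\langle\cdot,X^{\theta,\gamma}_{j\gamma}\rangle}-\phi_\theta .
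\]
The estimator minimises the contrast
\begin{equation}\label{eq:contrast}
\theta\mapsto\big|Z_n-R(\theta)-(\phi_\theta-\phi_{\theta_0})\big|_\sH .
\end{equation}

\begin{lemma}\label{lem:R}
In the setting of Theorem \ref{thm:rate}, for $k\ge2$ and $\theta,\theta'\in\Theta$,
\[
\|Z_n\|_k\le Cn^{-\eta_0},\qquad\|R(\theta)\|_k\le C\big(T^{-\eta(H)}+\gamma^{\varrho(H)}\big),\qquad\|R(\theta)-R(\theta')\|_k\le C|\theta-\theta'| .
\]
\end{lemma}

\begin{proof}
By Minkowski's inequality, $\|Z\|_k^2\le\int\|Z(\chi)\|_k^2\,g_p(\chi)\,d\chi$ for every $\sH$-valued $Z$. So we may fix $\chi$. The last bound follows from Lemma \ref{lem:stab}(iii). By the same lemma, replacing the scheme in $R(\theta)(\chi)$ by its stationary version costs $C|\chi|/T$. By Lemma \ref{lem:fluct} and \eqref{eq:conc}, replacing the resulting average by its mean costs $C|\chi|T^{-\eta(H)}$. By Theorem \ref{thm:weak}, this mean differs from $\phi_\theta(\chi)$ by at most $C|\chi|\gamma^{H\vee\frac12}$, and by at most $C(|\chi|+|\chi|^2)\gamma$ under \As2. The first two steps also give the bound on $Z_n$.
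\end{proof}

Let $d_\Theta=m+d^2+1$. We need a maximal inequality on small balls.

\begin{lemma}\label{lem:chain}
Let $0<a\le\delta$ and $k>d_\Theta$. Let $S$ be a continuous $\sH$-valued random field on $\Theta_\delta=\{\theta\in\Theta:|\theta-\theta_0|\le\delta\}$ such that $\|S(\theta)\|_k\le La$ and $\|S(\theta)-S(\theta')\|_k\le L|\theta-\theta'|$. Then
\[
\EE\sup_{\Theta_\delta}|S|_\sH^k\le CL^k\delta^k(a/\delta)^{k-d_\Theta}.
\]
\end{lemma}

\begin{proof}
For $j\ge0$, choose a $2^{-j}a$-net of $\Theta_\delta$ with at most $C(2^j\delta/a)^{d_\Theta}$ points. Link each point of a net to a nearest point of the preceding one. The $L^k$ norm of the maximum of $M$ variables is at most $M^{1/k}$ times the largest of their norms. So the $L^k$ norm of the supremum is at most $CL\sum_{j\ge0}(2^j\delta/a)^{d_\Theta/k}2^{-j}a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

Write $\hat\theta=\est$. Since $d_{CF,p}\le2$, \Is{} holds with $\alpha=2$ and another constant. Comparing the values of \eqref{eq:contrast} at $\hat\theta$ and at $\theta_0$, we get
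\begin{equation}\label{eq:basic}
C^{-1}|\hat\theta-\theta_0|\le|\phi_{\hat\theta}-\phi_{\theta_0}|_\sH\le2|Z_n|_\sH+|R(\hat\theta)|_\sH+|R(\theta_0)|_\sH .
\end{equation}

\paragraph{Localisation of the exponents.} Let $\nu:\cH\to[\lambda,1]$ be $1$-Lipschitz and let $x\in(0,1]$. If $x^{\nu(H_0)}\le\delta$ and $|H-H_0|\le\delta$, then
\begin{equation}\label{eq:expo}
x^{\nu(H)}\le C\delta\big(x^{\nu(H_0)}/\delta\big)^{\lambda/2}.
\end{equation}
Indeed, if $\delta|\log x|\le1$, then $x^{\nu(H)}\le e\,x^{\nu(H_0)}$, which is enough. Otherwise $\delta^{1-\lambda/2}\ge(1+|\log x|)^{-1}\ge C^{-1}x^{\lambda/2}$. In that case \eqref{eq:expo} follows from $x^{\nu(H_0)\lambda/2}\ge x^{\lambda/2}$ and $x^{\nu(H)}\le x^\lambda$.

\paragraph{Peeling.} Let $j\ge0$ and $\delta=2^j\varepsilon$. Apply \eqref{eq:expo} with $(x,\nu)=(1/T,\eta)$ and with $(x,\nu)=(\gamma,\varrho)$. Lemma \ref{lem:R} then gives $\|R(\theta)\|_k\le C\delta2^{-j\lambda/2}$ on $\Theta_\delta$, and $\|Z_n\|_k\le C\delta2^{-j}$. By \eqref{eq:basic}, Markov's inequality and Lemma \ref{lem:chain},
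\[
\mathbb P\big(\delta/2<|\hat\theta-\theta_0|\le\delta\big)\le C\delta^{-k}\,\EE\Big[|Z_n|_\sH^k+\sup_{\Theta_\delta}|R|_\sH^k\Big]\le C2^{-j\lambda(k-d_\Theta)/2}.
\]
As $k$ is arbitrarily large, summing over $j$ bounds every moment of $|\hat\theta-\theta_0|/\varepsilon$. Finally, \Is{} and the Lipschitz continuity of $\theta\mapsto\phi_\theta$ give $\EE|\hat\theta-\theta_0|^2\le C\,\EE|\hat\theta-\theta_0|^\alpha\le C\varepsilon^\alpha$. \qed

\subsection{Central limit theorem for the ergodic means}

Here $\theta=\theta_0$ is omitted from the notation and $H=H_0$. Using the observed noise for the first average and the simulated noise for the second, set
\[
G_n=n^{\eta_0}\Big(\frac1n\sum_{j=0}^{n-1}\psi(\bar X_{jh})-\mu(\psi)\Big),\qquad G'_{N,\gamma}=T^{\eta_0}\Big(\frac1N\sum_{j=0}^{N-1}\psi(\bar X^\gamma_{j\gamma})-\mu^\gamma(\psi)\Big).
\]
The only property of $\psi$ used in the next lemma is $[\psi]<\infty$.

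\begin{lemma}\label{lem:clt}
In the regime of Theorem \ref{thm:clt}, the matrices \eqref{eq:V} are well defined and are the limits of the covariance matrices of $G_n$ and $G'_{N,\gamma}$. These vectors converge in law to $\mathcal N(0,V)$ and $\mathcal N(0,V')$.
\end{lemma}

\begin{proof}
\emph{Normal approximation.} We follow \cite{Cha,NPR}. Let $F$ be a fixed linear form of $G'_{N,\gamma}$. By Lemma \ref{lem:fluct}, $\mathrm DF$ is bounded by $C$ and is $CT^{-\eta_0}$-Lipschitz. Hence
\[
\mathsf G=\int_0^1\big\langle\mathrm DF(W),\EE[\mathrm DF(W^z)\mid W]\big\rangle\,dz
\]
is $CT^{-\eta_0}$-Lipschitz. By \eqref{eq:cov}, $\EE\mathsf G=\Var F$ and $\EE[Fe^{iuF}]=iu\,\EE[\mathsf Ge^{iuF}]$. With \eqref{eq:conc}, this gives
\[
\frac d{du}\EE e^{iuF}=-u\Var(F)\,\EE e^{iuF}+O(|u|T^{-\eta_0}).
\]
Thus $\EE e^{iuF}=e^{-u^2\Var(F)/2}+O(u^2T^{-\eta_0})$. The same holds for $G_n$, with $n$ in place of $T$. It remains to study the covariances.

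\emph{A formula for the covariances.} For a grid time $t$, let $\mathsf c_\gamma(t)=\Cov(\psi(\bar X^\gamma_t),\psi(\bar X^\gamma_0))$. The covariance matrix of $G'_{N,\gamma}$ is
\begin{equation}\label{eq:covG}
T^{2\eta_0-1}\,\gamma\sum_{|j|<N}\big(1-|j|/N\big)\,\mathsf c_\gamma(j\gamma),
\end{equation}
and that of $G_n$ is $n^{2\eta_0-1}\sum_{|j|<n}(1-|j|/n)\mathsf c_0(jh)$. By Lemma \ref{lem:stab}, the derivative of $\psi(\bar X^\gamma_t)$ with respect to the path $U$ is a matrix-valued random measure $M^\gamma_t$. Its total variation on $\{s:|s-t|\ge x\}$ is at most $Ce^{-\beta x/2}$ for every $x\ge0$. Let $M^{\gamma,z}_t$ be the same measure computed from $W^z$. Then \eqref{eq:cov} reads
\begin{equation}\label{eq:cgamma}
\mathsf c_\gamma(t)=\int_0^1\EE\iint C_H(s-s')\,M^\gamma_t(ds)\,M^{\gamma,z}_0(ds')^\top\,dz .
\end{equation}

\emph{The case $H\le\frac12$.} By \eqref{eq:cgamma} and Lemma \ref{lem:noise}(ii), uniformly in $\gamma$, $\mathsf c_\gamma(t)$ is $O((1+|t|)^{2H-2})$ if $H<\frac12$ and is exponentially small if $H=\frac12$. By \eqref{eq:strong}, $\mathsf c_\gamma-\mathsf c_0\to0$ uniformly over grid times. Since $\mathsf c_0$ is continuous, dominated convergence gives the two limits.

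\emph{The case $H>\frac12$.} In \eqref{eq:cgamma}, the region where $|s-t|$ or $|s'|$ exceeds $\sqrt{|t|}$ contributes $o(C_H(t))$. Elsewhere $C_H(s-s')\sim C_H(t)$. So, uniformly in $\gamma$, as $|t|\to\infty$,
\[
\frac{\mathsf c_\gamma(t)}{C_H(t)}=\int_0^1\EE\big[M^\gamma_t(\R)M^{\gamma,z}_0(\R)^\top\big]dz+o(1).
\]
The matrix $M^\gamma_t(\R)$ is the derivative of $\psi(\bar X^\gamma_t)$ when a constant vector $x$ is added to $U$. By \eqref{eq:zeta}, this amounts to adding $\sigma_0x$ to the drift. In particular $\mathsf S$ exists and equals $\EE M^0_0(\R)$.

By Lemma \ref{lem:stab}, $M^\gamma_t(\R)$ is within $C\delta$ of the corresponding difference quotient of step $\delta$, uniformly in $\gamma$. For fixed $\delta$, this quotient converges in $L^2$ as $\gamma\to0$, by \eqref{eq:strong} applied to the shifted drift. Hence $\|M^\gamma_t(\R)-M^0_t(\R)\|_2\to0$, uniformly over grid times. The time shift is mixing for the increments of $(W,W^*)$. It follows that $\mathsf c_\gamma(t)/C_H(t)\to\mathsf S\mathsf S^\top$ as $|t|\to\infty$ and $\gamma\to0$, and also as $|t|\to\infty$ with $\gamma=0$. Insert $C_H(t)\sim v_HH(2H-1)|t|^{2H-2}$ in \eqref{eq:covG} and in its analogue for $G_n$. The limits are $V'$ and $V$, because $H(2H-1)\int_{-1}^1(1-|x|)|x|^{2H-2}dx=1$.
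\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

\paragraph{Equicontinuity of the simulation error.} By Lemma \ref{lem:stab}(iv) and the fourth moment of $g_p$, there are linear maps $\dot\phi$ and $\dot R$, the second one random, such that for small $v\in\mathsf E$
\[
|\phi_{\theta_0+v}-\phi_{\theta_0}-\dot\phi v|_\sH+\|R(\theta_0+v)-R(\theta_0)-\dot Rv\|_k\le C|v|^2 .
\]
Let $\iota=(T^{-\lambda}+\gamma)^{1/2}$, which tends to $0$. By Lemma \ref{lem:R}, $\|R(\theta)\|_k\le C\iota^2$ on $\Theta$. Taking $|v|=\iota$ above, we find $\|\dot Rv\|_k\le C\iota|v|$, and this extends to all $v$ by linearity. Hence
\[
\|R(\theta_0+v)-R(\theta_0)\|_k\le C|v|(\iota+|v|).
\]
For fixed $M$, apply Lemma \ref{lem:chain} to $R-R(\theta_0)$ with $\delta=M\varepsilon$ and $a=\delta(\iota+\delta)$. It gives $\sup_{\Theta_\delta}|R-R(\theta_0)|_\sH=o_{\mathbb P}(\varepsilon)$.

\paragraph{Linearisation of the contrast.} Put $Z=Z_n-R(\theta_0)$, which is $O_{\mathbb P}(\varepsilon)$. We have shown that the contrast \eqref{eq:contrast} at $\theta_0+v$ equals $|Z-\dot\phi v|_\sH+o_{\mathbb P}(\varepsilon)$, uniformly over $|v|\le M\varepsilon$. Let $\hat v=\est-\theta_0$ and
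\[
v^*=(\dot\phi^*\dot\phi)^{-1}\dot\phi^*Z=\frac1n\sum_{j=0}^{n-1}\psi(X_{jh})-\frac1N\sum_{j=0}^{N-1}\psi(X^{\theta_0,\gamma}_{j\gamma}).
\]
By Theorem \ref{thm:rate} and Lemma \ref{lem:R}, both vectors are $O(\varepsilon)$ in every $L^k$. By \As3, $\theta_0+v^*\in\Theta$ with probability tending to one. Minimality therefore gives $|Z-\dot\phi\hat v|_\sH\le|Z-\dot\phi v^*|_\sH+o_{\mathbb P}(\varepsilon)$. Since $\dot\phi v^*$ is the orthogonal projection of $Z$ on the range of $\dot\phi$,
\[
|\dot\phi(\hat v-v^*)|_\sH^2=|Z-\dot\phi\hat v|_\sH^2-|Z-\dot\phi v^*|_\sH^2=o_{\mathbb P}(\varepsilon^2).
\]
So $(\hat v-v^*)/\varepsilon\to0$ in probability, and in $L^2$ by uniform integrability.

\paragraph{Conclusion.} In $v^*$, passing to the stationary processes costs $O(n^{-1}+T^{-1})=o(\varepsilon)$ in $L^2$. This leaves
\[
n^{-\eta_0}G_n-T^{-\eta_0}G'_{N,\gamma}+\mu_{\theta_0}(\psi)-\mu^\gamma_{\theta_0}(\psi).
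\]
Theorem \ref{thm:weak}(iii) and Lemma \ref{lem:clt} give the expansion. The formula for the mean square error follows, because $G_n$ and $G'_{N,\gamma}$ are centred and independent and their covariances converge. \qed

\section{Application to fractional Ornstein-Uhlenbeck processes}\label{sec:OU}

\subsection{Sharpness of the rate: proof of Proposition \ref{prop:sharp}}

Assumptions \As0--\As3 are clear, and $\bar Y^\theta=\xi+\sigma U$. Let $\mathbf U_t=(U_t,\dots,U_{t+qh})$, $\mathsf a=\cL(1,\dots,1)$ and $\mathsf C=\Cov(\cL\mathbf U_0)$. Neither $\mathsf a$ nor $\mathsf C$ is zero, and
\[
\phi_\theta(\chi)=\exp\big(i\xi\langle\chi,\mathsf a\rangle-\tfrac12\sigma^2\langle\chi,\mathsf C\chi\rangle\big).
\]
The map $\theta\mapsto\phi_\theta$ is injective. Its partial derivatives $i\langle\chi,\mathsf a\rangle\phi_\theta$ and $-\sigma\langle\chi,\mathsf C\chi\rangle\phi_\theta$ are non-zero and orthogonal in $\sH$. By compactness, \Is{} holds with $\alpha=2$.

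Let $\psi^\sigma$ be the $\sigma$-coordinate of $\psi$. Set $F(u)=\psi^\sigma(\xi_0\mathsf a+\sigma_0\cL u)$ and $\mathsf Q=\EE\nabla^2F(\mathbf U_0)$. By orthogonality, $\psi^\sigma(x)$ is a positive multiple of $\langle\partial_\sigma\phi_{\theta_0},e^{i\langle\cdot,x\rangle}\rangle_\sH$. Hence, for some $c>0$,
\[
\mathsf Q=c\int(\cL^\top\chi)(\cL^\top\chi)^\top\langle\chi,\mathsf C\chi\rangle\,|\phi_{\theta_0}(\chi)|^2g_p(\chi)\,d\chi .
\]
The vector $\cL(1,e^{ihx},\dots,e^{iqhx})$ has first coordinate $1$. Therefore the even function $P(x)=\sum_{j,l}\mathsf Q_{jl}e^{i(j-l)hx}$ is strictly positive. Let $f_H$ be the spectral density of $U$.

\paragraph{The bias.} Here $\Lambda_t=\sigma_0\big(-U_t+\int_0^\infty e^{-s}U_{t-s}\,ds\big)$. Gaussian integration by parts gives
\[
\cB_{\theta_0}(\psi^\sigma)=\frac1{2\sigma_0}\sum_{j,l}\mathsf Q_{jl}\Cov(\Lambda_{jh},U_{lh})=-\frac12\int_\R P(x)\frac{x^2}{1+x^2}f_H(x)\,dx<0 .
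\]

\paragraph{The variances.} Differentiating $\mu_\theta(\psi)=(\dot\phi^*\dot\phi)^{-1}\dot\phi^*\phi_\theta$ at $\theta_0$ gives the identity. Adding $\sigma_0z$ to the drift means adding it to $\xi$, so $\mathsf S=(\sigma_0,0)^\top\ne0$. This settles the case $H_0>\frac12$.

Let $H_0\le\frac12$. By orthogonality of the Wiener chaoses, the variance of an average of the variables $F(\mathbf U_t)$ is at least that of its projection on the second chaos. The projection of $F(\mathbf U_t)$ is $\frac12\langle\mathbf U_t,\mathsf Q\mathbf U_t\rangle$ minus its mean. Wick's formula and Parseval's identity then give
\[
\tr V'\ge\pi\int_\R P(x)^2f_H(x)^2dx>0,\qquad\tr V\ge\pi\int_{-\pi}^\pi P(x/h)^2f_{H,h}(x)^2dx>0,
\]
where $f_{H,h}$ is the spectral density of the sequence $(U_{jh})_{j\in\Z}$. \qed

\subsection{Strong identifiability: proof of Proposition \ref{prop:three}}

By self-similarity, $\bar Y^\theta$ has covariance $\sigma^2\xi^{-2H}C_H(\xi t)$. Write \eqref{eq:CH} as $C_H(x)=\frac{v_H}2(A_H(x)-|x|^{2H})$. The function $A_H$ is even and solves $A_H''=A_H-|x|^{2H}$, so for $x\ge0$
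\[
A_H(x)=\Gamma(2H+1)\cosh x-\int_0^x\sinh(x-y)\,y^{2H}dy .
\]
Thus $A_H(x)-A_H(0)$ is $O(x^2)$ near $0$, and so are its images under $\partial_H$ and $x\partial_x$. Consequently $\mathcal V(t)=\EE|\bar Y^\theta_t-\bar Y^\theta_0|^2$ satisfies, in $\mathcal C^1(\Theta)$ as $t\to0$,
\[
\log\mathcal V(t)=\log(\sigma^2v_H)+2H\log t+O\big(t^{2-2\max\cH}|\log t|\big).
\]
Define
\[
F_1=\frac{\log\mathcal V(2h)-\log\mathcal V(h)}{2\log2},\qquad F_2=\log\mathcal V(h)-2F_1\log h,\qquad F_3=\log\Var\bar Y^\theta_0 .
\]
As $h\to0$, $(F_1,F_2,F_3)$ converges in $\mathcal C^1(\Theta)$ to $\big(H,\log(\sigma^2v_H),\log(\sigma^2\xi^{-2H}C_H(0))\big)$. The limit has a Lipschitz inverse, obtained by solving successively for $H$, $\sigma$ and $\xi$. Since $\Theta$ is convex, $(F_1,F_2,F_3)$ also has a Lipschitz inverse for small $h$.

For such a fixed $h$, the $F_i$ are Lipschitz functions of the covariance matrix $\mathsf C_\theta$ of $\mu_\theta$. So $|\theta-\theta_0|\le C|\mathsf C_\theta-\mathsf C_{\theta_0}|$. Finally, for $|\chi|\le1$ we have $|\phi_\theta(\chi)-\phi_{\theta_0}(\chi)|\ge C^{-1}|\langle\chi,(\mathsf C_\theta-\mathsf C_{\theta_0})\chi\rangle|$. Squaring and integrating gives \Is{} with $\alpha=2$. \qed

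\appendix

\section{Estimates on the noise}\label{app:noise}

The process $U_t=\int_0^\infty e^{-u}(B_t-B_{t-u})\,du$ has continuous paths of polynomial growth. With $a=H-\frac12$, it can be written $U_t=\int_{-\infty}^t\sk(t-s)\,dW_s$, where $\sk$ vanishes on $(-\infty,0]$ and
\[
\Gamma(a+1)\,\sk(u)=u^a-\int_0^ue^{-x}(u-x)^a\,dx,\qquad u>0 .
\]
From the covariance of the fBm, each coordinate of $U$ has covariance
\begin{equation}\label{eq:CH}
C_H(t)=\frac{v_H}2\Big(\frac12\int_\R e^{-|u|}|t+u|^{2H}du-|t|^{2H}\Big).
\end{equation}
The following facts are classical (see \cite{CKM} for the covariance). We need them uniformly in $H\in\cH$.

\begin{lemma}\label{lem:noise}
\begin{itemize}
\item[(i)] $|\sk(u)|+u|\sk'(u)|\le Cu^{H-1/2}/(1+u)$ for $u>0$.
\item[(ii)] $|C_H|\le C\bar C_H$, where $\bar C_H(t)=e^{-|t|/3}+|2H-1|(1+|t|)^{2H-2}$. If $H\ne\frac12$, then $C_H(t)\sim v_HH(2H-1)|t|^{2H-2}$ at infinity.
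\item[(iii)] The map $H\mapsto U^H_t$ is smooth with values in every $L^k(\Omega)$, with bounds independent of $t$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\sk'(u)=au^{a-1}/\Gamma(a+1)-\sk(u)$, so (i) is clear for $u\le1$. For $u\ge1$, expanding $(u-x)^a$ on $x\le u/2$ gives $\Gamma(a+1)\sk(u)=au^{a-1}+O(u^{a-2})$, and hence $\sk'(u)=O(u^{a-2})$.

For (ii), let $t\ge1$ and apply Taylor's formula at order two to $|t+u|^{2H}-t^{2H}$ on $|u|\le t/2$. The linear term integrates to zero, and the second derivative carries the factor $2H(2H-1)$. The region $|u|>t/2$ contributes $O(e^{-t/3})$.

For (iii), the Fourier transform of $\sk$ is $(ix)^{1/2-H}/(1+ix)$. Differentiating in $H$ multiplies it by powers of $\log(ix)$, which keeps it in $L^2$, locally uniformly in $H\in(0,1)$.
\end{proof}

\section{Stability and regularity results}\label{app:stab}

Let $\gamma\in[0,\gamma_0]$. Let $A_t$ be matrices with $|A_t|\le K$ and $\langle A_tx,x\rangle\le-\beta|x|^2$. Under \As1, any difference $b_\xi(y)-b_\xi(y')$ equals $A(y-y')$ for such a matrix $A$. If
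\begin{equation}\label{eq:lin}
x'_t=A_{\ul t}\,x_{\ul t}+e_t,
\end{equation}
then for grid times $s\le t$,
\begin{equation}\label{eq:gron}
|x_t|\le e^{-\beta(t-s)/2}|x_s|+2\int_s^te^{-\beta(t-u)/2}|e_u|\,du .
\end{equation}
For $\gamma=0$ this is Gr\"onwall's lemma. For $\gamma>0$ it follows from $|\Id+\gamma A|^2\le1-2\beta\gamma+K^2\gamma^2\le e^{-\beta\gamma}$ and $\beta\gamma\le1$. When $x$ has polynomial growth, one may let $s\to-\infty$.

\begin{lemma}\label{lem:stab}
Assume \As0 and \As1. Let $\gamma\in[0,\gamma_0]$ and let $t$ be a grid time. Let $w,u,\tilde u$ be continuous paths of polynomial growth, and set
\[
(\sM u)_t=|u_t|+\int_{-\infty}^te^{-\beta(t-s)/2}\big(|u_s|+|u_{\ul s}|\big)ds .
\]
\begin{itemize}
\item[(i)] The map $\Phi=\Phi^\gamma$ is well defined, and $|\Phi(w+u)_t-\Phi(w)_t|\le C(\sM u)_t$.
\item[(ii)] Under \As2, the directional derivative $\Phi'(w)u$ exists and is linear in $u$, and
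\[
\big|(\Phi'(w+\tilde u)u-\Phi'(w)u)_t\big|\le C\int_{-\infty}^te^{-\beta(t-s)/2}(\sM u)_{\ul s}(\sM\tilde u)_{\ul s}\,ds .
\]
\item[(iii)] For $t\ge0$, the variables $Y^{\theta,\gamma}_t$ and $\bar Y^{\theta,\gamma}_t$ are bounded and Lipschitz in $\theta$ in every $L^k(\Omega)$, uniformly in $t$ and $\gamma$. Moreover,
\[
\|Y^{\theta,\gamma}_t-\bar Y^{\theta,\gamma}_t\|_k\le Ce^{-\beta t/2},\qquad\|\bar Y^\theta_s-\bar Y^\theta_{s'}\|_k\le C|s-s'|^H .
\]
\item[(iv)] Under \As3, for small $v\in\mathsf E$, the difference $Y^{\theta_0+v,\gamma}_t-Y^{\theta_0,\gamma}_t$ is the sum of a term linear in $v$ and a remainder of $L^k$ norm at most $C|v|^2$. The same holds for $\bar Y$.
\end{itemize}
\end{lemma}

\begin{proof}
Each statement follows from \eqref{eq:gron} with a suitable $e$. We write $b=b_\xi$.

(i) A solution of \eqref{eq:zeta} solves \eqref{eq:lin} with $e_t=b(w_{\ul t})+w_t$, and the difference of two solutions solves it with $e=0$. So the solutions started from $0$ at a grid time $s$ converge as $s\to-\infty$, and the limit is the only solution of polynomial growth. The difference of the solutions for $w+u$ and $w$ has $|e_t|\le K|u_{\ul t}|+|u_t|$.

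(ii) Let $y=\Phi(w)$, and let $x$ be the solution of polynomial growth of $x'_t=\nabla b(y_{\ul t})(x_{\ul t}+u_{\ul t})+u_t$. By \As2 and (i), $\Phi(w+\delta u)-y-\delta(u+x)$ solves \eqref{eq:lin} with $|e_t|\le C\delta^2(\sM u)_{\ul t}^2$. Hence $\Phi'(w)u=u+x$. With $\tilde y=\Phi(w+\tilde u)$, the difference of the two derivatives solves \eqref{eq:lin} with
\[
e_t=\big(\nabla b(\tilde y_{\ul t})-\nabla b(y_{\ul t})\big)(\Phi'(w)u)_{\ul t},
\]
and both factors are bounded by (i).

(iii) Take $w^\theta=\sigma U^H$. The non-stationary processes correspond to an initial value $\zeta_0$ equal to a constant minus $w^\theta_0$. The moment bounds and the exponential bound follow as in (i). The H\"older bound follows from the equation and the moment bounds. The difference $\zeta^\theta-\zeta^{\theta'}$ solves \eqref{eq:lin} with
\[
|e_t|\le K|w^\theta_{\ul t}-w^{\theta'}_{\ul t}|+|w^\theta_t-w^{\theta'}_t|+c\big(1+|\zeta^{\theta'}_{\ul t}+w^{\theta'}_{\ul t}|^r\big)|\xi-\xi'| .
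\]
By Lemma \ref{lem:noise}(iii), this is $O(|\theta-\theta'|)$ in $L^k$, as is the difference of the initial values in the non-stationary case.

(iv) Let $y=w^{\theta_0}+\zeta^{\theta_0}$, and let $\dot w$ be the derivative of $w^\theta$ at $\theta_0$ in the direction $v=(v_\xi,v_\sigma,v_{\cH})$. Let $\dot\zeta$ solve
\[
\dot\zeta'_t=\nabla b_{\xi_0}(y_{\ul t})(\dot\zeta_{\ul t}+\dot w_{\ul t})+\partial_\xi b_{\xi_0}(y_{\ul t})v_\xi+\dot w_t,
\]
with $\dot\zeta_0=-\dot w_0$ in the non-stationary case and started from $-\infty$ in the stationary one. By \As3, (iii) and Lemma \ref{lem:noise}(iii), $\zeta^{\theta_0+v}-\zeta^{\theta_0}-\dot\zeta$ solves \eqref{eq:lin} with $A_t=\nabla b_{\xi_0}(y_t)$ and $\|e_t\|_k\le C|v|^2$. Its initial value, when there is one, obeys the same bound. The linear term is $\dot w+\dot\zeta$.
\end{proof}

\end{document}
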